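# Kernel selection for support vector machines needs as many examples as training in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract** A kernel selection criterion should recognize a good kernel at a lower cost than learning with it. For regularized least squares with parameter $\lambda$ and a known input distribution, $O(\lambda^{-1/2})$ labeled examples suffice for this, although training may need order $1/\lambda$. We prove that for the support vector machine no criterion saves more than a constant factor in the worst case, even when the input distribution is known. In dimension at most $1/\lambda$, we construct two linear kernels that differ in one feature. The optimal regularized classifier has error below 1% with one kernel and above 99% with the other, yet $c/\lambda$ independent examples give only a vanishing advantage over guessing which is which. The same holds for the logistic loss. A lower bound of the same order holds for selecting the width of a Gaussian kernel by its regularized risk. For the hinge loss and $\lambda\le1/16$, the minimax regret in regularized risk of choosing between two kernels from $m$ examples has exact order $\min\{1,(\lambda m)^{-1}+\lambda^{-1/4}m^{-1/2}\}$. The proofs embed a recursive secret-sharing scheme in a large-margin classification problem.

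**Keywords** kernel methods, kernel selection, support vector machine, sample complexity, minimax lower bound, secret sharing

## 1 Introduction

The accuracy of a kernel method such as the support vector machine (SVM) is largely decided by its kernel [1–3]. Many criteria have been designed to make this choice: cross-validation, the radius-margin and span bounds [4], kernel target alignment [5], centered alignment [6], and others. Liu and Liao [7] add to the empirical error a penalty computed from the spectral perturbation of the kernel matrix, and propose extending their criterion from regularized least squares to the SVM. A basic question underlies these proposals: can a criterion recognize a good kernel before there are enough data to learn with it?

For several related problems the answer is yes. Dicker [8] and Kong and Valiant [9] estimate the risk of the best linear regressor in dimension $d$ from $O(\sqrt d)$ examples, assuming a known covariance and moment conditions. Balcan et al. [10] test linear separability of Gaussian data with about as few. For discrete distributions and Gaussian sequences, even nonsmooth functionals can be estimated with a logarithmic saving over the plug-in method [11–13]. Kong and Valiant name other losses and more general distributions as open directions.

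The question is an instance of the comparison between testing and learning [14]. Blais et al. [15] show that testing halfspaces to accuracy $\varepsilon$ needs $\Omega(d/(\varepsilon\log d))$ examples, and Chen and Patel [16] obtain a nearly linear bound that allows queries. A linear lower bound for regression without any norm constraint appears in [9]. In these results the input distribution is unknown. To our knowledge, it has been open whether kernels for the SVM can always be compared with $o(1/\lambda)$ examples.

We show that they cannot, even with unlimited unlabeled data. Theorem 1 gives the lower bound $\Omega(1/\lambda)$ for two linear kernels and every convex loss that decreases to zero. Theorem 2 gives it for two Gaussian widths. Theorem 3 shows that, at accuracy below a power of $1/\log\log(1/\gamma)$, testing separability with margin $\gamma$ is as hard as learning up to a power of $\log\log(1/\gamma)$. Theorem 4 determines the minimax regret for the hinge loss. All are worst-case results for independently drawn examples, and the dimension is allowed to grow.

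The construction broadcasts a secret down a tree using a variant of Shamir's scheme [17]. Broadcast processes of this kind are due to Mossel and Peres [18], and Koehler and Mossel [19] use them against low-degree methods. Decoding through linear inequalities is in the spirit of linear programming decoding [20]. Making a convex risk minimizer misclassify a heavy point follows an idea of Long and Servedio [21]. The new step is to decode a tree of unbounded height by one linear classifier, with only a constant loss in the margin.

Section 2 fixes the notation. Section 3 presents the construction and the lower bounds. Section 4 analyzes an optimal criterion, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Let $S=\{(\boldsymbol x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $P$ on $\mathcal X\times\{-1,1\}$ with marginal $P_{\mathcal X}$. Kernels are measurable, satisfy $K(\boldsymbol x,\boldsymbol x)\le1$, and have separable reproducing kernel Hilbert spaces $\mathcal H_K$. We write $K_{\boldsymbol x}=K(\boldsymbol x,\cdot)$.

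A *loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=1$ and $\ell(t)\to0$ as $t\to\infty$. The hinge loss $(1-t)_+$ gives the SVM. The squared hinge, exponential and base-two logistic losses are other examples. Every loss is nonincreasing and satisfies $\ell(t)\ge1-\kappa t$ for some $\kappa>0$. Define

$$R(f)=\mathbb E\,\ell(yf(\boldsymbol x)),\qquad \operatorname{err}(f)=P(yf(\boldsymbol x)\le0)\le R(f),$$

$$J(f)=R(f)+\lambda\|f\|_K^2,\qquad V(K)=\min_{f\in\mathcal H_K}J(f).$$

Since $J(0)=1$, we have $V(K)\le1$, and the minimizer has norm at most $\lambda^{-1/2}$. We call $f\in\mathcal H_K$ *$c$-optimal* if $J(f)\le V(K)+c$. For a Lipschitz loss, the regularized empirical minimizer $f_S$ satisfies $\mathbb EJ(f_S)\le V(K)+O(1/(\lambda m))$ [22]. Thus $O(1/\lambda)$ examples suffice for training to any fixed accuracy.

A *selection rule* is any randomized map from $S$ to the candidate kernels. It may depend on $\lambda$, the candidates and $P_{\mathcal X}$, and its running time is unrestricted. Its *regret* is $V(\hat K)-\min_KV(K)$, where $\hat K$ is its choice.

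## 3 Sample complexity bounds

We first define the hard distributions and then state the bounds that they yield.

### 3.1 Secret-sharing distributions

Let $q_j$ be the least power of two that is at least $64j^2$. Then

$$q_1=64,\qquad q_j\le q_{j+1}\le q_j^2,\qquad \sum_{j\ge1}q_j^{-1}\le\frac1{32}.$$

Let $N\ge N_0$, where $N_0$ is a large absolute constant. Put $h=\lceil2\log_2\log N\rceil$, so that $q_1\cdots q_h=N^{o(1)}$. Take a forest of $\lfloor N/(q_1\cdots q_h)\rfloor$ trees of height $h$. A node $v$ of height $j\ge1$ has children $v_t$ indexed by the elements $t$ of the field $\mathbb F_{q_j}$. The forest has $n\in[N/2,N]$ leaves and $n_j=n/(q_1\cdots q_j)$ nodes of height $j$.

Nodes of height $j<h$ have alphabet $A_j=\mathbb F_{q_{j+1}}$, and roots have alphabet $A_h=\{0,1\}$. Let $\mathcal C_j$ be the set of polynomials of degree at most two over $\mathbb F_{q_j}$. Fix a surjection $\psi_j:\mathcal C_j\to A_j$ that ignores the constant coefficient. One exists because $|A_j|\le q_j^2$.

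**Definition 1.** A *sharing* of $b\in\{0,1\}$ gives every root the symbol $s_v=b$. Each node $v$ of height $j\ge1$ then independently draws $g_v$ uniformly from $\psi_j^{-1}(s_v)$, and gives its children the symbols $s_{v_t}=g_v(t)$.

Two facts will be used. The symbol of any one child is uniform, whatever the symbol of its parent. Two distinct polynomials in $\mathcal C_j$ agree at no more than two points.

Fix $0<\eta\le1/4$, put $\nu=\eta/128$, and let $0<\delta\le\nu/2$ and $0<\rho\le\eta/2$. Set

$$G_j=q_j^4/\rho,\qquad \omega_j=(q_1\cdots q_j)^{1/3}\ge4^j,\qquad\omega_0=1.$$

Introduce real variables $\theta,\xi_0,\xi_1$, and $u_v(a)$ for each node $v$ and each symbol $a$ in its alphabet. Give $u_v(a)$ the scale $2G_{j+1}\omega_j$, where $j$ is the height of $v$. Give $\theta,\xi_0,\xi_1$ the scale $2G_{h+1}n^{1/3}$. Let $\boldsymbol w\in\mathbb R^d$ list the variables multiplied by their scales. Every linear form in the variables then equals $\langle\boldsymbol w,\boldsymbol x\rangle$ for a unique input $\boldsymbol x\in\mathbb R^d$.

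**Definition 2.** The *secret-sharing distribution* of a sharing is given by the following table. Within each type and level, the mass is divided equally among the indices.

| Type | Index | $\langle\boldsymbol w,\boldsymbol x\rangle$ | Mass |
|---|---|---|---|
| probe $\boldsymbol x_*$ | none | $\delta\theta$ | $1-\eta$ |
| check of level $j\le h$ | $v$ of height $j$, $g\in\mathcal C_j$ | $G_j\big[u_v(\psi_j(g))-\frac1{q_j}\sum_tu_{v_t}(g(t))+\frac{3\theta}{q_j}\big]$ | $\rho/q_j$ |
| check of level $h+1$ | root $v$, $a\in\{0,1\}$ | $G_{h+1}[\theta/8-u_v(a)+\xi_a]$ | $\rho/q_{h+1}$ |
| floor of level $j\le h$ | $v$ of height $j-1$, $a\in A_{j-1}$ | $u_v(a)+\theta$ | $\rho/q_j$ |
| leaf example | leaf $v$, $a\in A_0$ | $2u_v(a)-\theta$ | the remainder $\mu_0\in[\eta/2,\eta]$ |

Leaf examples with $a\ne s_v$ have label $-1$, and all others have label $+1$. Finally, the pair $(\boldsymbol x,y)$ is multiplied by an independent uniform sign.

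The final sign balances the classes and leaves $yf(\boldsymbol x)$ unchanged for odd $f$. Only the labels of the leaf examples depend on the sharing, so all these distributions have the same marginal.

For $k\in\{0,1\}$, let $K_k$ be the linear kernel with the coordinate of $\xi_{1-k}$ deleted. Its functions are $\langle\boldsymbol w,\cdot\rangle$ with $\xi_{1-k}=0$. Informally, the checks force a classifier that fits the leaves to decode the secret. The checks at the roots then penalize it unless it has the feature $\xi_b$.

### 3.2 Lower bounds with secret-sharing distributions

**Theorem 1.** For every loss $\ell$ and $0<\eta\le1/4$ there is $c>0$ with the following property. For each $0<\lambda\le c$ there are linear kernels $K_0,K_1$ on the unit ball of $\mathbb R^d$, $d\le1/\lambda$, and finite families $\mathcal P_0,\mathcal P_1$ of distributions with a common marginal, such that:

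(a) Under each $P\in\mathcal P_b$, some $f\in\mathcal H_{K_b}$ of norm at most $\lambda^{-1/2}$ has $yf(\boldsymbol x)\ge1$ almost surely. Every $c$-optimal $f\in\mathcal H_{K_b}$ has $\operatorname{err}(f)\le J(f)\le\eta$.

(b) Under each $P\in\mathcal P_b$, every $f\in\mathcal H_{K_{1-b}}$ has $R(f)\ge1-\eta$. Every $c$-optimal $f\in\mathcal H_{K_{1-b}}$ has $\operatorname{err}(f)\ge1-\eta$.

(c) Every selection rule using $m\le c/\lambda$ examples chooses $K_{1-b}$ with probability at least $1/2-\lambda$, for some $b$ and some $P\in\mathcal P_b$.

*Proof.* See Appendix A.

Part (c) covers all the criteria in Section 1. It also covers every statistic of an arbitrarily large unlabeled kernel matrix, since the rule knows the marginal. The same obstruction arises when choosing the parameter of the Gaussian kernel $K^{(\tau)}(\boldsymbol x,\boldsymbol x')=\exp(-\tau\|\boldsymbol x-\boldsymbol x'\|^2)$.

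**Theorem 2.** For every loss there is $c>0$ with the following property. For each $0<\lambda\le c$ there are parameters $\tau,\tau'$ and a compactly supported marginal on $\mathbb R^d$, $d\le1/\lambda$, such that every rule selecting between $K^{(\tau)}$ and $K^{(\tau')}$ from $m\le c/\lambda$ examples has regret at least $1/3$ with probability at least $1/2-\lambda$, for some $P$ with that marginal.

*Proof.* See Appendix B.

Our next bound does not refer to a loss or a learning algorithm. Say that $P$ has *margin $\gamma$* if $y\langle\boldsymbol w,\boldsymbol x\rangle\ge\gamma$ almost surely for some unit vector $\boldsymbol w$. Say that it is *$\varepsilon$-far* if $\operatorname{err}(\langle\boldsymbol w,\cdot\rangle)\ge\varepsilon$ for every $\boldsymbol w$.

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds. Let $0<\gamma\le c$, $\Lambda=(\log\log(1/\gamma))^9$ and $0<\varepsilon\le c/\Lambda$. For some known marginal on the unit ball of $\mathbb R^d$, $d\le\gamma^{-2}$, distinguishing margin $\gamma$ from $\varepsilon$-far with success probability $2/3$ requires at least $c/(\varepsilon\gamma^2\Lambda)$ examples.

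*Proof.* See Appendix C.

Conversely, $O(1/(\varepsilon\gamma^2))$ examples suffice: run the perceptron and accept if it makes at most $\gamma^{-2}$ mistakes. In this range of $\varepsilon$, testing therefore cannot save a factor $\log(1/\gamma)$ over learning.

## 4 Kernel selection criterion

We now show that a classical criterion matches the lower bounds.

### 4.1 Regularized risk criterion

The regularized risk criterion [2] chooses the kernel with the smallest value of

$$\hat V(K)=\min_{f\in\mathcal H_K}\hat J(f),\qquad \hat J(f)=\frac1m\sum_{i=1}^m\ell(y_if(\boldsymbol x_i))+\lambda\|f\|_K^2.$$

For an $L$-Lipschitz loss, a standard argument gives

$$\mathbb E|\hat V(K)-V(K)|\le\frac{L^2}{4\lambda m}+\sqrt{\frac{1+L/\sqrt\lambda}{m}}.\tag{1}$$

To see this, let $f_\lambda$ minimize $J$. By the general representer theorem [3, Chapter 5], there is a measurable choice $r(\boldsymbol x,y)\in\partial\ell(yf_\lambda(\boldsymbol x))$ with $\mathbb E[r(\boldsymbol x,y)yK_{\boldsymbol x}]+2\lambda f_\lambda=0$. The empirical version $\zeta$ of the left side is a subgradient of $\hat J$ at $f_\lambda$, and $\mathbb E\|\zeta\|_K^2\le L^2/m$. Strong convexity yields

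$$0\le\hat J(f_\lambda)-\hat V(K)\le\|\zeta\|_K^2/(4\lambda).$$

The variable $\ell(yf_\lambda(\boldsymbol x))$ lies in $[0,1+L/\sqrt\lambda]$ and has mean at most one. Hence $\hat J(f_\lambda)$ has mean $V(K)$ and variance at most $(1+L/\sqrt\lambda)/m$. This proves (1). In particular, the order $1/\lambda$ in Theorems 1 and 2 is exact for Lipschitz losses.

### 4.2 Minimax regret analysis

For the hinge loss, define

$$\mathcal R(m,\lambda)=\sup_{K_0,K_1,P_{\mathcal X}}\ \inf_{\hat K}\ \sup_{P}\ \mathbb E\big[V(\hat K)-\min_kV(K_k)\big].$$

The outer supremum is over all pairs of kernels and all marginals. The inner one is over distributions with the given marginal.

**Theorem 4.** Uniformly over $m\ge1$ and $0<\lambda\le1/16$,

$$\mathcal R(m,\lambda)=\Theta\left(\min\left\{1,\ \frac1{\lambda m}+\frac1{\lambda^{1/4}\sqrt m}\right\}\right).$$

The regularized risk criterion attains this order without knowing the marginal.

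*Proof.* The regret of that criterion is at most one and at most $\sum_k|\hat V(K_k)-V(K_k)|$. So (1) gives the upper bound.

For the second term of the lower bound, put $\Delta=\frac14\min\{1,\lambda^{-1/4}m^{-1/2}\}$. Take two inputs and two one-dimensional kernels. The first input has mass $1-\sqrt\lambda$, label $+1$, and feature $a=4\sqrt\lambda$ under both kernels. The second has mass $\sqrt\lambda$ and feature $(-1)^k$ under $K_k$. Its label is $+1$ with probability $1/2+(-1)^b\Delta$. The objective for $K_k$ is

$$(1-\sqrt\lambda)(1-aw)_++\sqrt\lambda\,[(1-p)(1-w)_++p(1+w)_+]+\lambda w^2,$$

where $p=1/2-\Delta$ if $k=b$ and $p=1/2+\Delta$ otherwise. It decreases for $w<1/a$ and increases afterwards. The two minima therefore differ by $2\Delta\sqrt\lambda(1+1/a)\ge\Delta/2$. The Kullback–Leibler divergence between the samples for $b=0,1$ is at most $16m\sqrt\lambda\Delta^2\le1$. Pinsker's inequality gives $\mathcal R=\Omega(\Delta)$.

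For the first term, use Definition 2 with $\eta=1/4$, $\delta=\nu/2$ and $\rho=1/8$. We apply Lemmas A1–A4 of Appendix A. Given $0<\varepsilon\le1$, define $N$ by $\lambda C_1N/\rho^2=\varepsilon\delta/4$. With probability $\varepsilon$, draw an example from the secret-sharing distribution. Otherwise draw a uniform leaf example and replace its label by a fair sign. The marginal still does not depend on the sharing.

On the second component, every function has hinge risk at least one, and the vector $\boldsymbol w^+$ of Lemma A2 has risk exactly one. Lemmas A1–A3 thus give

$$V(K_b)\le1-\varepsilon+\tfrac34\varepsilon(1-\delta)+\tfrac14\varepsilon\delta,\qquad V(K_{1-b})\ge1-\varepsilon+\tfrac34\varepsilon.$$

A wrong choice costs at least $\varepsilon\delta/2$.

The leaf examples have total mass $\mu=1-\varepsilon+\varepsilon\mu_0\ge\mu_0$ and label bias $\varepsilon'=\varepsilon\mu_0/\mu$, so $\mu\varepsilon'^2\le\varepsilon^2$. Take $\varepsilon=\min\{1,c'/(\lambda m)\}$, with $c'$ a small absolute constant chosen so that $m\varepsilon^2\le c_0N$. If $N\ge N_0$, Lemma A4 gives $\mathcal R=\Omega(\varepsilon)$. If $N<N_0$, then $\varepsilon=O(\lambda)$, and so $1/m\ge\varepsilon\lambda/c'=\Omega(\varepsilon^2)$. In that case the bound $\Omega(\Delta)$ already gives $\mathcal R=\Omega(\varepsilon)$. ∎

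**Remark 1.** Regularized least squares behaves differently. There $V(K)=1-\mathbb E[yy'H(\boldsymbol x,\boldsymbol x')]$ for two independent examples, where $H(\boldsymbol x,\boldsymbol x')=\langle K_{\boldsymbol x},(\Sigma+\lambda)^{-1}K_{\boldsymbol x'}\rangle_K$ and $\Sigma=\mathbb E[K_{\boldsymbol x}\otimes K_{\boldsymbol x}]$. If the marginal is known, so is $H$, and one can use a quadratic U-statistic as in [8,9]. The integral operator of $H$ has norm at most one and $\mathbb EH^2\le1/(4\lambda)$. The variance is therefore $O(1/m+1/(\lambda m^2))$, and $O(\lambda^{-1/2})$ examples give any fixed accuracy.

## 5 Conclusion

In the worst case, selecting a kernel for the SVM takes as many examples as training it. The regularized risk criterion is minimax optimal up to a constant, so no spectral penalty or bias correction improves its worst-case order. A guarantee from fewer examples must restrict the distributions or the candidate kernels.

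Our constants are very small and have not been optimized. Two questions remain open here: whether a bound like Theorem 3 holds for constant $\varepsilon$, and how many labels are needed when the rule may choose which inputs to label.

## Appendix A Proof of Theorem 1

**Lemma A1.** All inputs have norm at most one and $\theta$-coordinate at most $n^{-1/3}$ in absolute value. Checks of level $j$ have norm at most $1/\omega_{j-1}$. There is an absolute constant $C_1$ such that $d\le C_1N/\rho^2$, and $\|\boldsymbol w\|^2\le C_1N/\rho^2$ whenever all variables lie in $[-1,1]$.

*Proof.* The coordinates of an input are the coefficients of its form divided by the scales. For a check of level $j$, the coefficient vector has norm at most $2G_j$, and every scale involved is at least $2G_j\omega_{j-1}$. The other forms have coefficient norm at most $\sqrt5$, while every scale is at least $2G_1$. Every coefficient of $\theta$ is at most $G_{h+1}$ in absolute value. These facts give the claims about inputs.

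Since $n_j=n/\omega_j^3$ and $n^{1/3}\ge\omega_h$, the sum of the squared scales is at most

$$\frac{4n}{\rho^2}\sum_{j=0}^h\frac{q_{j+1}^9}{\omega_j}+\frac{12n}{\rho^2}\,\frac{q_{h+1}^8}{\omega_h}\le\frac{C_1N}{\rho^2}.$$

Here we used $q_j<128j^2$ and $\omega_j\ge4^j$. Every scale exceeds one, so this also bounds $d$. ∎

**Lemma A2.** For every sharing of $b$ there are vectors $\boldsymbol w^+,\boldsymbol w^-$, with all variables in $[-1,1]$, such that:

(i) $\boldsymbol w^+$ has $\xi_{1-b}=0$. The value $y\langle\boldsymbol w^+,\boldsymbol x\rangle$ is $\delta$ on the probe, exactly $1$ on leaf examples, and at least $1$ elsewhere.

(ii) $\boldsymbol w^-$ has $\xi_0=\xi_1=0$. The value $y\langle\boldsymbol w^-,\boldsymbol x\rangle$ is $-\delta$ on the probe, at least $-2$ on floors, and at least $1/4$ elsewhere.

*Proof.* For $v$ of height $j\ge1$ and $g\in\mathcal C_j$,

$$\mathbf 1[\psi_j(g)=s_v]-\frac1{q_j}\sum_t\mathbf 1[g(t)=s_{v_t}]\ge-\frac2{q_j}.\tag{A1}$$

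Indeed, the left side is zero if $g=g_v$, and otherwise the sum is at most two.

For (i), take $\theta=\xi_b=1$, $\xi_{1-b}=0$ and $u_v(a)=\mathbf 1[a=s_v]$. By (A1), checks of level $j\le h$ have value at least $G_j/q_j\ge1$. Checks of level $h+1$ have value $G_{h+1}/8\ge1$. The other values are immediate.

For (ii), take $\theta=-1$ and, at height $j$,

$$u_v(a)=\tfrac14\mathbf 1[a=s_v]-\tfrac58+4\sum_{i=1}^jq_i^{-1}\in[-\tfrac58,-\tfrac14].$$

Leaf examples have value $1/4$. By (A1), checks of level $j\le h$ have value at least $G_j(-\frac12+4-3)/q_j\ge1$. Checks of level $h+1$ have value at least $G_{h+1}/8$, and floors have value at least $-13/8$. ∎

Call the following inputs *active*, taken before the final random sign:

- at level $0$, the leaf examples $(v,s_v)$;
- at level $j$ with $1\le j\le h$, the checks $(v,g_v)$;
- at level $h+1$, the checks $(v,b)$.

All have label $+1$. Let $F_j(f)$ be the average of $f$ over the active inputs of level $j$. For $0\le\alpha\le\nu$, put

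$$T_\alpha(f)=(1-\eta)f(\boldsymbol x_*)+\alpha F_0(f)+2\alpha\sum_{j=1}^{h+1}\frac{F_j(f)}{G_j},\qquad\beta=\frac38-3\sum_{j=1}^h\frac1{q_j}\ge\frac14.$$

**Lemma A3.** Every odd function $f$ satisfies

$$R(f)\ge1-\eta+\alpha-\kappa T_\alpha(f).\tag{A2}$$

If $f=\langle\boldsymbol w,\cdot\rangle$ with $\xi_b=0$, then

$$T_\alpha(f)=\big((1-\eta)\delta-2\alpha\beta\big)\theta.\tag{A3}$$

For such $f$, we have $R(f)\ge1-\eta+\nu$ when $\theta\ge0$, and $R(f)\ge\operatorname{err}(f)\ge1-\eta$ when $\theta\le0$.

*Proof.* The active inputs have total mass $\mu_0/64\ge\alpha$ at level $0$. At level $j\ge1$ they have total mass at least $\rho/q_j^4=1/G_j\ge2\alpha/G_j$. Since $\ell\ge0$, we may lower these masses to $\alpha$ and $2\alpha/G_j$, and discard all other examples except the probe. The inequality $\ell(t)\ge1-\kappa t$ then gives (A2).

Let $U_j$ be the average of $u_v(s_v)$ over nodes of height $j$. Then

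$$F_0=2U_0-\theta,\qquad \frac{F_j}{G_j}=U_j-U_{j-1}+\frac{3\theta}{q_j}\quad(1\le j\le h),\qquad\frac{F_{h+1}}{G_{h+1}}=\frac\theta8-U_h.$$

The $U_j$ cancel in $T_\alpha$, which proves (A3). If $\theta\ge0$, take $\alpha=\nu$ and use $\delta\le\nu/2\le2\nu\beta$. If $\theta\le0$, the probe is misclassified. ∎

**Lemma A4.** Suppose that with probability $\mu$ an example is a uniform leaf example, whose label is kept with probability $(1+\varepsilon')/2$ and flipped otherwise. Suppose that the other examples come from a law that does not depend on the sharing. Draw a random sharing of $b$ and then $m$ examples. There is an absolute constant $c_0>0$ such that, if $m\mu\varepsilon'^2\le c_0N$, the laws of the sample for $b=0$ and $b=1$ are within total variation distance $2N^{1-\log N}$.

Consequently, every rule for guessing $b$ errs with probability at least $1/2-N^{1-\log N}$ for some $b$ and some sharing of $b$.

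*Proof.* First let the sample size be Poisson with mean $m$, and reveal the type, index and final sign of each example. Given the sharing, the observations at different leaves are independent. The non-leaf examples are independent of them and of the sharing.

Let $Q_{j,a}$ be the law of the observations below a node of height $j$ with symbol $a$. We construct probability measures $Q_j$ and numbers $p_j$ such that

$$Q_{j,a}\ge(1-p_j)Q_j\quad\text{for all }a\in A_j.\tag{A4}$$

At a leaf, let $Q_\varnothing$ be the law with fair random labels. The formula for the $\chi^2$ divergence between Poisson processes gives

$$\chi^2(Q_{0,a}\|Q_\varnothing)=e^{m\mu\varepsilon'^2/n}-1\le e^{2c_0}-1.$$

The measure $\min_aQ_{0,a}$ has mass at least $1-\sum_a\mathrm{TV}(Q_{0,a},Q_\varnothing)$. Hence (A4) holds with $p_0\le32\sqrt{e^{2c_0}-1}$.

Assume (A4) at height $j-1$. To generate the observations below a node of height $j$, mark each child independently with probability $p_{j-1}$, independently of all symbols. Use $Q_{j-1}$ below unmarked children. Below a marked child with symbol $a'$, use the normalized remainder $Q_{j-1,a'}-(1-p_{j-1})Q_{j-1}$.

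Given that at most one child is marked, the resulting law does not depend on the parent's symbol, because any one child's symbol is uniform. So (A4) holds at height $j$ with $p_j\le(q_jp_{j-1})^2$. Iterating gives

$$2^{-h}\log p_h\le\log p_0+\sum_{j\ge1}2^{1-j}\log q_j.$$

The series converges, so the right side is at most $-1$ for a small enough $c_0$. Then $p_h\le\exp(-2^h)\le N^{-\log N}$. Given $b$, the trees are independent and there are at most $N$ of them. The two Poisson experiments are therefore within distance $N^{1-\log N}$.

The Poisson sample size is independent of the sharing and is at least $m$ with probability at least $1/2$. On that event its first $m$ examples have the fixed-size law. Passing to a fixed sample size thus at most doubles the distance. ∎

*Proof of Theorem 1.* Choose $M\ge1$ with $\ell(M/4)\le\nu/8$. Then choose $\delta$ and $\rho$ in their allowed ranges so small that

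$$\ell(-M\delta)\le1+\nu/8,\qquad\rho\,\ell(-2M)\le\nu/8.$$

Define $c_1$ by $(M/\delta)^2C_1c_1/\rho^2=\nu/8$, and put $N=c_1/\lambda$. For small $\lambda$ we have $N\ge N_0$, and Lemma A1 gives $d\le1/\lambda$. Let $\mathcal P_b$ consist of the distributions of all sharings of $b$.

By Lemmas A1 and A2, the vector $(M/\delta)\boldsymbol w^+$ has value at least $M$ on every example and penalty at most $\nu/8$. Hence $V(K_b)\le\nu/4$, which proves (a) for $c\le\nu/4$.

The first claim of (b) is contained in Lemma A3. The floors have total mass at most $\rho$, so evaluating $J$ at $M\boldsymbol w^-$ gives

$$V(K_{1-b})\le(1-\eta)\ell(-M\delta)+\ell(M/4)+\rho\,\ell(-2M)+\nu/8\le1-\eta+\nu/2.$$

By Lemma A3, every $(\nu/4)$-optimal function in $\mathcal H_{K_{1-b}}$ has $\theta<0$, and therefore has error at least $1-\eta$.

For (c), apply Lemma A4 with $\mu=\mu_0$ and $\varepsilon'=1$. Take $c\le c_0c_1$ so small that $N^{1-\log N}\le\lambda$ for all $\lambda\le c$. ∎

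## Appendix B Proof of Theorem 2

Take $\eta=1/24$, and choose $M,\delta,\rho,c_1$ as in the proof of Theorem 1. Let $\tau\le1/8$ be a constant to be fixed below, and use $N=2\tau c_1/\lambda$. Delete the coordinate of $\xi_1$.

Replace each input $\boldsymbol x$ by $\tilde{\boldsymbol x}=r\boldsymbol x$, where $r\in[1,2]$ is the least solution of $r\exp(-\tau r^2\|\boldsymbol x\|^2)=1$. A solution exists by the intermediate value theorem. The Gaussian kernel has the feature map

$$\tilde{\boldsymbol x}\longmapsto e^{-\tau\|\tilde{\boldsymbol x}\|^2}\bigoplus_{k\ge0}\sqrt{(2\tau)^k/k!}\ \tilde{\boldsymbol x}^{\otimes k},$$

whose component of degree one is exactly $\sqrt{2\tau}\,\boldsymbol x$.

**The wide kernel when $b=0$.** The function $\tilde{\boldsymbol x}\mapsto\langle\boldsymbol w,\boldsymbol x\rangle$ is realized with squared norm at most $\|\boldsymbol w\|^2/(2\tau)$. Taking $\boldsymbol w=(M/\delta)\boldsymbol w^+$ gives $V(K^{(\tau)})\le\nu/4\le\eta$.

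**The wide kernel when $b=1$.** Let $f$ have norm at most $\lambda^{-1/2}$. By symmetry of the distribution and convexity of $\ell$, replacing $f$ by its odd part does not increase the risk. That part has the form $\langle\boldsymbol w,\boldsymbol x\rangle+f_3(\boldsymbol x)$, where $f_3$ collects the odd degrees $k\ge3$. The kernel $H_3$ of these degrees satisfies

$$|H_3(\boldsymbol x,\boldsymbol x')|\le|\sinh z-z|\le(8\tau)^3|\langle\boldsymbol x,\boldsymbol x'\rangle|^3,\qquad z=2\tau\langle\tilde{\boldsymbol x},\tilde{\boldsymbol x}'\rangle\in[-1,1].$$

Distinct active inputs of one level share only the $\theta$-coordinate, because $\xi_1$ was deleted. By Lemma A1, their inner product is at most $n^{-2/3}$ in absolute value. If level $j$ has $k_j$ active inputs, of norm at most $B_j$, the Cauchy–Schwarz inequality gives

$$|F_j(f_3)|\le\lambda^{-1/2}(8\tau)^{3/2}\big(B_j^6/k_j+n^{-2}\big)^{1/2}.$$

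At level $0$ we have $B_0^6/k_0\le1/n$. At level $j\ge1$ we have $k_j\ge n/(q_j\omega_{j-1}^3)$ and $B_j\le1/\omega_{j-1}$, so $B_j^6/k_j\le q_j64^{1-j}/n$. The probe satisfies $|f_3(\boldsymbol x_*)|\le\lambda^{-1/2}(8\tau)^{3/2}/n$. Summing, and using $n\ge64^h$ and $n\ge N/2$, we obtain

$$|T_\alpha(f_3)|\le\frac{C\tau^{3/2}}{\sqrt{\lambda n}}\le\frac{C\tau}{\sqrt{c_1}}$$

for an absolute constant $C$.

Fix $\tau$ so that $\kappa C\tau/\sqrt{c_1}\le\eta$. Take $\alpha=(1-\eta)\delta/(2\beta)\le\nu$. By (A3), $T_\alpha$ vanishes on the linear part. Then (A2) gives $V(K^{(\tau)})\ge1-2\eta$.

**The narrow kernel.** Append one coordinate to the inputs. It is uniform on $[-\sigma,\sigma]$ for half of the probe mass, and zero otherwise. Functions of $K^{(\tau)}$-norm at most $\lambda^{-1/2}$ are uniformly bounded and uniformly Lipschitz. For small $\sigma>0$, this modification therefore changes $V(K^{(\tau)})$ by at most $\eta$.

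Now let $\tau'\to\infty$. The perturbed probes have an atomless law, so the average of $K^{(\tau')}$ over two independent copies tends to zero. Hence the mean of $yf$ on these examples tends to zero, uniformly over $f$ of norm at most $\lambda^{-1/2}$. Jensen's inequality gives

$$\liminf V(K^{(\tau')})\ge(1-\eta)/2.$$

For the reverse bound, take $f=M(K^{(\tau')}_{\tilde{\boldsymbol x}_*}-K^{(\tau')}_{-\tilde{\boldsymbol x}_*})$. Then $yf$ is bounded by $M$, tends to $M$ on the unperturbed probes, and tends to zero almost everywhere else. Thus

$$\limsup V(K^{(\tau')})\le(1+\eta)/2+\ell(M)+2\lambda M^2.$$

There are finitely many sharings. So for small $\lambda$, one large $\tau'$ gives $|V(K^{(\tau')})-1/2|\le\eta$ for all of them.

We now have $V(K^{(\tau)})\le2\eta$ when $b=0$ and $V(K^{(\tau)})\ge1-3\eta$ when $b=1$. A wrong choice costs at least $1/2-4\eta=1/3$. None of the modifications depends on the sharing, so Lemma A4 applies for $m\le c_0N$. Taking $c$ small, as in Theorem 1, completes the proof. ∎

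## Appendix C Proof of Theorem 3

Use the distributions of Theorem 1 for the hinge loss, with $\eta=1/4$ and $\lambda=\gamma^2$. Delete the coordinate of $\xi_1$. When $b=0$, part (a) of that theorem gives margin $\gamma$.

Let $b=1$, and let $\boldsymbol w$ have error $e$. If $\theta\le0$, then $e\ge3/4$. Otherwise rescale so that $\theta=1$. Let $\bar u_v$ be $u_v(s_v)$ clipped to $[-1,1]$, and let $\bar U_j$ be its average at height $j$.

The fraction of misclassified active inputs is at most $e/\nu$ at level $0$ and at most $eG_j$ at level $j\ge1$. Hence

$$\bar U_0\ge\tfrac12-2e/\nu,\qquad\bar U_h\le\tfrac18+eG_{h+1}.$$

Call a node of height $j\ge1$ *good* if its active check and all floors of its children are classified correctly. Each floor of level $j$ has mass $\rho/(q_j^3n_j)\ge1/(G_jn_j)$. So all but a fraction $2eG_j$ of the nodes of height $j$ are good.

At a good node, the floors give $u_{v_t}(s_{v_t})\ge\bar u_{v_t}$ for every child. The active check then gives

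$$\bar u_v\ge\frac1{q_j}\sum_t\bar u_{v_t}-\frac3{q_j}.$$

At any other node, this inequality fails by at most two. Therefore $\bar U_j\ge\bar U_{j-1}-3/q_j-4eG_j$. Summing over $j$ yields

$$\frac14\le\beta\le e\Big(\frac2\nu+4\sum_{j=1}^{h+1}G_j\Big)=O(eh^9).$$

Thus every distribution with $b=1$ is $\varepsilon_0$-far, where $\varepsilon_0=c_2/\Lambda$ for an absolute constant $c_2>0$.

For $\varepsilon\le\varepsilon_0$, draw from the original distribution with probability $\varepsilon/\varepsilon_0$, and draw a probe example otherwise. The marginal does not depend on the sharing. The distributions with $b=0$ keep margin $\gamma$, and those with $b=1$ are $\varepsilon$-far. The leaf examples now have mass at most $\varepsilon/\varepsilon_0$. By Lemma A4, success probability $2/3$ requires

$$m>\frac{c_0N\varepsilon_0}{\varepsilon}=\frac{c_0c_1c_2}{\varepsilon\gamma^2\Lambda}.$$

This proves the theorem. ∎
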